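# A Short Proof for the Complete Pareto Front of the Minimal Length Maximal Capacity Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laskov and Marinov gave an algorithm that describes all Pareto optimal paths between two vertices of a directed network when length is minimized and bottleneck capacity is maximized. If these paths fall into $K\ge 1$ classes of equal length and capacity, the algorithm stops after $K$ iterations and returns, for each class, a digraph whose source-to-terminal paths are exactly that class. With Fibonacci heaps and unit-cost arithmetic, it takes time $O(K(n\log n+m))$ on $n$ vertices and $m$ edges.

We give a short proof of this theorem for the same algorithm, including its subroutines, for nonnegative lengths and positive capacities. One lemma covers both versions of Dijkstra's algorithm. For the main loop, we sort the classes in advance and read off the result of each iteration from that order.

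**Keywords:** biobjective shortest path problem, bottleneck objective, Pareto front, Dijkstra's algorithm

## 1 Introduction

Finding a shortest path [1] and finding a path of maximal capacity [2] are two classical problems of network optimization. When both criteria matter, they usually conflict, and one looks for the *Pareto optimal* paths, those for which a gain in one criterion forces a loss in the other.

This pair of criteria is among the bicriterion path problems studied by Hansen [3]. Martins [4] solves it by repeatedly finding a shortest path and deleting the edges whose capacity does not exceed the capacity of that path; see [5] for a recent account and application. Later works treat efficient implementation [6], general combinatorial problems with bottleneck objectives [7], and the single-source and all-pairs versions [8].

Many paths can share one length and one capacity, so describing all Pareto optimal paths asks for more than one representative of each pair. Gandibleux, Beugnies and Randriamasy [9] obtain all of them by a label-setting method. Laskov and Marinov [10] use edge deletion and encode each class of equivalent paths by a digraph. Their proof has three inductions, each with an invariant of several parts: two for modifications of Dijkstra's algorithm and one for an auxiliary procedure on sets of paths.

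The goal of this paper is a simpler proof of their main result, [10, Theorems 1 and 2]. The algorithm is theirs, and the tools are classical. The treatment of sums and bottlenecks by one version of Dijkstra's algorithm is found in Knuth [11] and Sobrinho [12]. The arguments with nondecreasing extracted labels and with edge inequalities are textbook material [13]. So is the fact that every solution of a finite problem is matched or dominated by a Pareto optimal one, and so is the $\varepsilon$-constraint method, of which edge deletion is an instance [14]. Our contribution is the arrangement of the proof. The main loop is checked against the sorted Pareto front, and a single computation gives optimality, completeness and the number of iterations.

Section 2 fixes the notation and states the problem. Section 3 contains the algorithms, the proofs, an example and a comparison with earlier arguments. Section 4 concludes.

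## 2 Problem formulation

### 2.1 Basic notations and definitions

A *network* $N=(V,E,f,g)$ has vertices $V=\{1,\dots,n\}$ with $n\ge2$, a set $E\subseteq V^2$ of $m$ directed edges, *lengths* $f:E\to[0,\infty)$ and *capacities* $g:E\to(0,\infty]$. In [10] the lengths are positive, but we do not need this. A *subnetwork* keeps all the vertices and some of the edges. Networks are stored as adjacency lists.

By a *path* we always mean a directed path from $1$ to $n$ with distinct vertices. Its *length* and *capacity* are

$$x(\alpha)=\sum_{e\in\alpha}f(e),\qquad y(\alpha)=\min_{e\in\alpha}g(e).$$

We put $\min\varnothing=\infty$ and $\max\varnothing=-\infty$.

**Definition 1** A path $\beta$ *dominates* a path $\alpha$ if $x(\beta)\le x(\alpha)$ and $y(\beta)\ge y(\alpha)$, with at least one strict inequality. A path is *Pareto optimal* if no path of $N$ dominates it.

**Definition 2** Let $(\ell_1,c_1),\dots,(\ell_K,c_K)$ be the distinct pairs $(x(\alpha),y(\alpha))$ of the Pareto optimal paths, sorted by length. The *equivalence class* $P_i$ is the set of all paths of $N$ with length $\ell_i$ and capacity $c_i$.

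Domination depends only on length and capacity, so $P_1\cup\dots\cup P_K$ is the set of all Pareto optimal paths, the *Pareto front*. Since no class dominates another,

$$\ell_1<\dots<\ell_K\qquad\text{and}\qquad c_1<\dots<c_K. \tag{1}$$

Domination is a strict partial order on a finite set. Hence, if we start from any path and pass to a dominating path as long as possible, we end in some class. That is,

$$\text{every path }\alpha\text{ has an index } j \text{ with }\quad x(\alpha)\ge\ell_j\quad\text{and}\quad y(\alpha)\le c_j. \tag{2}$$

In particular, either $N$ has no path and $K=0$, or $K\ge1$ and $c_K$ is the maximal capacity of a path.

### 2.2 The complete Pareto front problem

A class may contain exponentially many paths, so it is represented by a digraph.

**Problem 1** (Complete Pareto front) Given $N$, construct digraphs $G_1,\dots,G_K$ such that the set of paths of $G_i$ is $P_i$.

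## 3 The shortest path algorithms

The only outside result we use is the following bound, which is needed only for the running time. Starting from an empty Fibonacci heap, any sequence of $n$ insertions, $n$ extractions of a minimum and at most $m$ key decreases takes time $O(n\log n+m)$ [15].

### 3.1 Shortest paths subnetwork and maximal capacity paths digraph

The two modifications of Dijkstra's algorithm in [10] are instances of Algorithm 1. We call $d[v]$ the *label* of $v$, and the value on line 6 the *offer* of $u$ to $v$. Ties on line 4 are broken arbitrarily.

**Algorithm 1** Dijkstra's algorithm with start value $s$, operation $\circ$ and weights $w$

```
1: function search(M, s, ∘, w)
2:     d[1] ← s;  d[v] ← ∞ for v ≠ 1;  p[v] ← ∅ for all v;  Q ← V
3:     while Q ≠ ∅ do
4:         extract from Q a vertex u with minimal d[u]
5:         for each edge (u, v) of M do
6:             new ← d[u] ∘ w(u, v)
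7:             if new < d[v] then d[v] ← new;  p[v] ← {u}
8:             else if new = d[v] then add u to p[v]
```

For a subnetwork $M$, the helper functions of [10] are as follows.

- $minsum(M)$ runs $search(M,0,+,f)$. It returns $d[n]$ and the subnetwork of the edges $(u,v)$ with $u\in p[v]$.
- $capacity(M)$ runs $search(M,-\infty,\max,-g)$ and returns $-d[n]$. This is [10, Algorithm 5] with the signs of the labels reversed; the lists $p$ are not used.
- $maxmin(M)$ returns $c=capacity(M)$ and the digraph of the edges $e$ of $M$ with $g(e)\ge c$.

In both searches, $a\circ w(e)$ is at least $a$ and is nondecreasing in $a$. The *value* of a path $\alpha$ with edges $e_1,\dots,e_t$ is $s\circ w(e_1)\circ\dots\circ w(e_t)$. It equals $x(\alpha)$ in the first search and $-y(\alpha)$ in the second.

**Lemma 1** *At the end of either search, every edge $(u,v)$ of $M$ satisfies*

$$d[v]\le d[u]\circ w(u,v), \tag{3}$$

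*with equality exactly when $u\in p[v]$. Moreover, $d[n]$ is the minimal value of a path of $M$.*

*Proof* When $u$ is extracted with label $a$, all labels in $Q$ are at least $a$. From then on only $u$ and these vertices make offers, and no vertex offers less than its own label. So no subsequent offer can be the first one below $a$. Hence *a label never changes after its vertex is extracted*. In particular, $d[1]=s$.

The right side of (3) is therefore the one offer made along $(u,v)$. Lines 7 and 8 keep in $d[v]$ the minimum of its initial label and the offers received, and in $p[v]$ the vertices that offered this minimum. This proves the first claim. Call an edge *tight* if equality holds in (3).

Applying (3) along a path shows that $d[n]$ is at most its value, with equality if all its edges are tight. It remains to find a path of tight edges when $d[n]<\infty$. A vertex $v\ne1$ with $d[v]<\infty$ received its final label along a tight edge $(u,v)$, where $u$ was extracted before $v$ and $d[u]\le d[v]<\infty$. Stepping back from $n$ in this way never repeats a vertex and can stop only at $1$. □

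**Proposition 1** *The function $minsum(M)$ returns the minimal length of a path of $M$ and keeps exactly the paths of that length. The functions $capacity(M)$ and $maxmin(M)$ return the maximal capacity of a path of $M$, and $maxmin(M)$ keeps exactly the paths of that capacity.*

*Proof* Lemma 1 gives the returned numbers. In $minsum$, the labels on a path $\alpha$ of $M$ are finite by (3), and

$$x(\alpha)-d[n]=\sum_{(u,v)\in\alpha}\bigl(d[u]+f(u,v)-d[v]\bigr).$$

The terms are nonnegative, so the sum is zero exactly when all edges of $\alpha$ are tight, that is, kept. In $maxmin$, a path $\alpha$ is kept exactly when $y(\alpha)\ge c$. This means $y(\alpha)=c$, because $c$ is maximal. □

### 3.2 Complete Pareto front algorithm

Algorithm 2 is [10, Algorithm 7], written with return statements in place of a Boolean flag. The function $restrict(R,c)$ keeps the edges $e$ of $R$ with $g(e)>c$.

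**Algorithm 2** The complete Pareto front algorithm of Laskov and Marinov

```
1: function front(N)
2:     R ← N;  L ← empty list;  c* ← capacity(N)
3:     while true do
4:         ℓ, S ← minsum(R)
5:         if ℓ = ∞ then return L
6:         c, G ← maxmin(S)
7:         append G to L
8:         if c = c* then return L
9:         R ← restrict(R, c)
```

**Theorem 1** *If $N$ has a path, then $front(N)$ stops after exactly $K$ iterations and returns $K$ digraphs, and the set of paths of the $i$-th digraph is $P_i$. If $N$ has no path, it returns the empty list in the first iteration.*

*Proof* We use Proposition 1 for each call of a helper function. If there is no path, line 5 returns at once. Otherwise $c^*=c_K$ by (2).

Put $c_0=0$. Suppose that iteration $i\le K$ starts with the paths of $R$ being exactly the paths of $N$ with capacity greater than $c_{i-1}$, as is the case for $i=1$. We apply (1) and (2) twice.

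- The paths of $R$ include $P_i$. For each path of $R$, the index in (2) satisfies $c_j>c_{i-1}$, so $j\ge i$ and the length is at least $\ell_i$. Thus line 4 returns $\ell_i$ and keeps exactly the paths of $R$ with that length.
- The paths of $S$ therefore include $P_i$. For each path of $S$, the index in (2) satisfies $\ell_j\le\ell_i$, so $j\le i$ and the capacity is at most $c_i$. Thus line 6 returns $c_i$ and keeps exactly $P_i$.

Line 8 now stops the loop if and only if $i=K$. If $i<K$, line 9 leaves exactly the paths with capacity greater than $c_i$, which is the supposition for iteration $i+1$. □

The case with no path is stated separately because the loop is entered once even when $K=0$.

**Example 1** Let $n=4$, with the following edges.

| Edge | (1,2) | (1,3) | (1,4) | (2,3) | (2,4) | (3,4) |
|---|---|---|---|---|---|---|
| Length | 1 | 2 | 5 | 1 | 2 | 1 |
| Capacity | 4 | 3 | 6 | 4 | 1 | 2 |

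The classes are $P_1=\{(1,3,4),(1,2,3,4)\}$, with length $3$ and capacity $2$, and $P_2=\{(1,4)\}$, with length $5$ and capacity $6$. The remaining path $(1,2,4)$ has length $3$ and capacity $1$.

In the first iteration, $minsum$ discards the edge $(1,4)$ and $maxmin$ discards $(2,4)$, which leaves $P_1$. Then $restrict$ removes $(2,4)$ and $(3,4)$ from $R$. The second iteration finds $P_2$ and stops with $c=c^*=6$.

**Theorem 2** *If $Q$ is a Fibonacci heap and arithmetic operations and comparisons have unit cost, then $front(N)$ runs in time $O(\max\{K,1\}\,(n\log n+m))$.*

*Proof* A search performs $n$ insertions, $n$ extractions, at most $m$ key decreases and $O(n+m)$ other steps, so it takes time $O(n\log n+m)$. There is one search before the loop. Each iteration has at most two searches and $O(n+m)$ further steps to build adjacency lists. By Theorem 1 there are $\max\{K,1\}$ iterations. □

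As in [10], this is the time needed to construct the digraphs, not to list their paths.

### 3.3 Comparison with earlier proofs

Table 1 shows what replaces each of the long steps of [10].

**Table 1** Corresponding steps of the two proofs

| Step | In [10] | Here |
|---|---|---|
| Length search | Proposition 1: induction with a four-part invariant and a further invariant for the lists | Lemma 1 and one telescoping sum |
| Capacity search | Proposition 3: a second induction with a four-part invariant | The same Lemma 1 |
| Main loop | Lemma 1: induction with a five-part invariant for an auxiliary procedure | Two applications of (1) and (2) |
| Passage to the algorithm | Theorem 1: the algorithm simulates the procedure | Not needed |

The shortest earlier route known to us adds the textbook analysis of the subroutines to the usual justification of Martins' method. That justification starts from the output. It shows that each reported path is nondominated, that the deletions lose no nondominated pair, and that the process ends. To obtain Theorem 1, one must also account for all equivalent paths and for the test on line 8.

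The proof above starts from the classes and identifies the $i$-th output with $P_i$, so these claims need no separate arguments. Domination is used only to obtain (1) and (2), and no record is kept of discarded paths. The saving over that route lies in the main loop; Section 3.1 is a compact form of the standard argument. We have not checked the full texts of [3, 4, 6], so this comparison is with the edge deletion argument in its usual form, and not with the wording of those papers.

## 4 Conclusion

We have proved the correctness, the iteration count and the running time of the algorithm of Laskov and Marinov from the definitions and the Fibonacci heap bound. The subroutines are correct because an extracted label is final. The main loop is correct because, in iteration $i$, the capacity threshold forces $j\ge i$ in (2) and minimal length forces $j\le i$. The proof also covers edges of length zero.

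## References

[1] Dijkstra, E.W.: A note on two problems in connexion with graphs. Numerische Mathematik **1**, 269–271 (1959)

[2] Pollack, M.: The maximum capacity through a network. Operations Research **8**(5), 733–736 (1960)

[3] Hansen, P.: Bicriterion path problems. In: Multiple Criteria Decision Making Theory and Application. Lecture Notes in Economics and Mathematical Systems, vol. 177, pp. 109–127. Springer, Berlin (1980)

[4] Martins, E.Q.V.: On a special class of bicriterion path problems. European Journal of Operational Research **17**(1), 85–94 (1984)

[5] Khambay, Y., Panigrahy, N.K.: A bi-objective routing framework for hybrid terrestrial-satellite quantum networks. arXiv:2609.19561 (2026)

[6] Boffey, T.B., Williams, R.C., Pelegrín, B., Fernandez, P.: The maximum capacity shortest path problem: generation of efficient solution sets. RAIRO Operations Research **36**(1), 1–19 (2002)

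[7] Gorski, J., Klamroth, K., Ruzika, S.: Generalized multiple objective bottleneck problems. Operations Research Letters **40**(4), 276–281 (2012)

[8] Shinn, T.-W., Takaoka, T.: Combining the shortest paths and the bottleneck paths problems. arXiv:1311.5081 (2013)

[9] Gandibleux, X., Beugnies, F., Randriamasy, S.: Martins' algorithm revisited for multi-objective shortest path problems with a MaxMin cost function. 4OR **4**(1), 47–59 (2006)

[10] Laskov, L.M., Marinov, M.L.: Complete Pareto front of the minimal length maximal capacity shortest path problem. Manuscript, New Bulgarian University

[11] Knuth, D.E.: A generalization of Dijkstra's algorithm. Information Processing Letters **6**(1), 1–5 (1977)

[12] Sobrinho, J.L.: Algebra and algorithms for QoS path computation and hop-by-hop routing in the Internet. IEEE/ACM Transactions on Networking **10**(4), 541–550 (2002)

[13] Erickson, J.: Algorithms, Chapter 8. Self-published (2019)

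[14] Ehrgott, M.: Multicriteria Optimization, 2nd edn. Springer, Berlin (2005)

[15] Fredman, M.L., Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms. Journal of the ACM **34**(3), 596–615 (1987)
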